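# The Steiner TSP with cyclic order on a fixed number of terminals: lower bounds for lift-and-project and branch-and-cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Multiple Steiner TSP with Order Constraints (MSTSPOC), every salesman needs an elementary cycle meeting its terminals in a given cyclic order. Mahjoub, Taktak and Uchoa (2025) strengthen the cut formulation of this problem with six families of valid inequalities. We prove two limits on further strengthening, both for one salesman and 0/1 weights. Our main result concerns the stronger formulation with one arc flow per pair of consecutive terminals, to which all six families may be added. For a certain large constant $t$, we construct $n$-node instances with $t$ terminals whose optimum is positive, while level $\Omega(\log n)$ of the Lasserre hierarchy has value zero. In particular, for some fixed $k$, no fixed level of the hierarchy on the multicommodity flow formulation decides the undirected $k$ Disjoint Paths Problem, although that problem is polynomial. For the cut formulation itself, four terminals already force a linear number of levels, and exponential size for branch-and-cut with split disjunctions and split cuts.

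**Keywords** Steiner TSP · Order constraints · Disjoint paths · Lasserre hierarchy · Branch-and-cut

**Mathematics Subject Classification** 90C10 · 90C22 · 05C38

## 1 Introduction and related works

An instance of the MSTSPOC consists of an undirected graph with nonnegative edge weights and a set of salesmen, each with a cyclic sequence of *terminals*. A *tour* of a salesman is an elementary cycle meeting its terminals in that order. One looks for a lightest edge set containing a tour for every salesman.

As an example, take a square $1,2,3,4$ and a fifth node adjacent to its four corners. The order $(1,2,3,4)$ has a tour. The order $(1,3,2,4)$ has none, since the paths from 1 to 3 and from 2 to 4 both need the fifth node.

### 1.1 Previous works and our contributions

Borne et al. (2011) introduce the problem. Borne et al. (2013) give a cut formulation, Mahjoub et al. (2019) a layered compact formulation, and Gabrel et al. (2020) study a path formulation. Mahjoub et al. (2025) investigate the polytope of the cut formulation and derive six families of valid inequalities. Taktak (2024) uses several of these families in a branch-and-cut algorithm.

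We ask how much can be gained by deriving more inequalities from these with general-purpose methods. We consider one salesman with a fixed number of terminals, where complexity theory suggests no obstacle. Splitting each terminal in two gives a disjoint paths problem with a fixed number of pairs. Feasibility is therefore polynomial by Robertson and Seymour (1995), and so is optimization by a recent preprint of Zhao and Xiao (2026).

We prove the following.

1. Give each pair of consecutive terminals its own arc flow, and add all parity inequalities. This relaxation implies the six families. For a certain constant number of terminals, level $\Omega(\log n)$ of its Lasserre hierarchy can still have value zero when the optimum is positive (Theorem 2). The same construction applies to $k$ disjoint paths for a fixed $k$ (Corollary 1).
2. In the variables of the cut formulation, four terminals suffice. A positive bound may require $\Omega(n)$ levels, and $2^{\Omega(n)}$ leaves and split cuts in branch-and-cut. This holds even if all inequalities implied by the flow relaxation, and all inequalities valid when the order is ignored, are given for free (Theorem 3).

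The weights are 0/1 and not metric, and the constant in the first result is very large. We know of no earlier proof that, for a fixed number of pairs, an unbounded Lasserre level is needed to detect that undirected disjoint paths do not exist.

### 1.2 Other related works

Our main result starts from the lower bound of Grigoriev (2001) and Schoenebeck (2008) for linear equations modulo 2. Such bounds are usually transferred along NP-hardness reductions, which are not available here unless P = NP. The usual planar obstruction to disjoint paths is also an unpromising source, because the signed number of crossings of two flows is only a bilinear function of them (see Tutte 1970). We use deep commutators in a free group instead.

Schrijver (1994) encodes planar disjoint paths by free group words. The use of a commutator as a conjunction appears in Barrington (1989) and in picture-hanging puzzles (Demaine et al. 2014). Solving a group equation modulo ever deeper commutators is a classical device (see, for instance, Massuyeau 2012). We need it with an exponential length bound, which we prove.

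Our second result embeds a cropped cube in the cut formulation and then uses known techniques. Cropped cubes give lower bounds for cutting planes (Chvátal et al. 1989), for the Lasserre hierarchy (Kurpisz 2019), and for general branching (Dadush and Tiwari 2020). Dey et al. (2023) apply them to the subtour relaxation of the TSP. The Helly argument in Sect. 4 is that of Dadush and Tiwari.

### 1.3 Notations

Throughout, $G=(V,E)$ is a complete graph on $n$ nodes with weights $w$. There is one salesman, with terminals $v_1,\dots,v_t$, where $t\ge 4$ and $v_{t+1}=v_1$. The other nodes are *Steiner nodes*. The pair $(v_j,v_{j+1})$ is *section* $j$, and $G_j$ is obtained from $G$ by deleting the other terminals.

We write $\delta(U)$ for the cut of a node set $U$, and $x(F)$ for $\sum_{e\in F}x_e$. The arcs leaving and entering a node $v$ form $\delta^+(v)$ and $\delta^-(v)$. Paths called disjoint are node-disjoint.

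### 1.4 Paper organization

Section 2 presents the relaxations. Section 3 proves the main result, and Sect. 4 treats four terminals. Section 5 concludes. Two proofs are given in appendices.

## 2 Formulations and relaxations

### 2.1 ILP formulations

Both formulations minimize $\sum_e w_ey_e$ over 0/1 variables. The *cut formulation* has the constraints

$$x(\delta_{G_j}(U))\ge 1\quad\text{for all } j \text{ and } U\subset V(G_j) \text{ with } v_j\in U,\ v_{j+1}\notin U, \tag{1}$$

$$x(\delta(v))\le 2\quad\text{for all } v\in V,\qquad 0\le x\le y\le 1. \tag{2}$$

The *flow formulation* also has a variable $f^j_{uv}$ for each section $j$ and each orientation of an edge of $G_j$, except for arcs entering $v_j$ or leaving $v_{j+1}$. Its constraints are

$$f^j(\delta^+(v))-f^j(\delta^-(v))=\mathbf 1_{v=v_j}-\mathbf 1_{v=v_{j+1}}\quad\text{for all } j,\ v, \tag{3}$$

$$\sum_j f^j(\delta^-(v))\le 1\quad\text{for all } v,\qquad f\ge 0, \tag{4}$$

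$$x_{uv}=\sum_j\big(f^j_{uv}+f^j_{vu}\big)\quad\text{for all } uv\in E,\qquad x\le y\le 1, \tag{5}$$

$$x(\delta(U)\setminus F)+\sum_{e\in F}(1-x_e)\ge 1\quad\text{for all } U\subset V,\ F\subseteq\delta(U),\ |F|\text{ odd}. \tag{6}$$

The *parity inequalities* (6) express that a cycle meets each cut in an even number of edges. In both formulations, an integer solution may contain cycles of Steiner nodes besides the tour. This does not change the optimum.

**Proposition 1** *The linear system (3)–(6) implies (1), (2) and the six families of valid inequalities of Mahjoub et al. (2025).*

*Proof* See Appendix A. □

### 2.2 Lasserre relaxations

Write a system in 0/1 variables as a list of affine constraints $\ell\ge0$, with two constraints for each equation. Polynomials are regarded as functions on the 0/1 cube. A *level-$r$ solution* is a linear functional $\tilde{\mathbb E}$ on the polynomials of degree at most $2r+2$ such that

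$$\tilde{\mathbb E}[1]=1,\qquad \tilde{\mathbb E}[q^2]\ge0\ \ (\deg q\le r+1),\qquad \tilde{\mathbb E}[\ell q^2]\ge0\ \ (\deg q\le r) \tag{7}$$

for every constraint $\ell\ge 0$. Its *value* is $\tilde{\mathbb E}[\sum_e w_ey_e]$. Up to the numbering of levels, this hierarchy dominates those of Sherali–Adams and Lovász–Schrijver (Laurent 2003).

**Remark 1** By Farkas' lemma, (7) extends to every linear inequality implied by the system. Hence adding the inequalities of Proposition 1 to the flow formulation does not change its level-$r$ solutions.

A *violation indicator* of an equation in three 0/1 variables is the indicator function of an assignment to these variables that violates it.

**Theorem 1** (Grigoriev 2001; Schoenebeck 2008) *There is $\alpha>0$ such that, for every large $D$, there exist an unsolvable system $\Phi$ of linear equations modulo 2 in $z_1,\dots,z_D$, with three variables per equation, and a linear functional $\tilde{\mathbb E}_0$ on the polynomials in $z$ of degree at most $2\alpha D$, satisfying the following.*

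1. *$\tilde{\mathbb E}_0[1]=1$, and $\tilde{\mathbb E}_0[q^2]\ge0$ whenever $\deg q\le\alpha D$.*
2. *$\tilde{\mathbb E}_0[Iq]=0$ for every violation indicator $I$ of an equation of $\Phi$, whenever $\deg q\le2\alpha D-3$.*

We also need a standard Fourier estimate.

**Lemma 1** *Let $\theta_1,\dots,\theta_m$ be independent uniform bits, with $m\ge4r+4$. Let $q$ be a polynomial of degree at most $r$ in $\theta$, whose coefficients lie in a real vector space with a positive semidefinite symmetric form. Then $\mathbb E\big[(\sum_i\theta_i-1)\|q\|^2\big]\ge0$.*

*Proof* Put $\chi_i=1-2\theta_i$ and write $q=\sum_{|A|\le r}q_A\prod_{i\in A}\chi_i$. By Cauchy–Schwarz,

$$\mathbb E\Big[\sum_i\chi_i\|q\|^2\Big]=2\sum_A\sum_{i\in A}\langle q_A,q_{A\setminus\{i\}}\rangle\le2\sqrt{rm}\;\mathbb E\|q\|^2 .$$

The expectation in the statement is thus at least $(m/2-\sqrt{rm}-1)\,\mathbb E\|q\|^2$. This is nonnegative for $m\ge 4r+4$. □

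## 3 A lower bound for the flow formulation

**Theorem 2** *There are constants $t$ and $c>0$ with the following property. For every large $n$, there is an instance with $n$ nodes, one salesman, $t$ terminals and 0/1 weights whose optimum is at least 1, while (3)–(6) has a level-$r$ solution of value 0 for every $r\le c\log n$.*

We first build a planar gadget that carries a flow depending on $z$. This flow fails to be conserved only where $z$ violates an equation of $\Phi$. We then connect a fixed number of gadgets so that no tour exists, whatever their interiors are.

### 3.1 An identity in the free group

Regular graphs of any degree at least 3 and arbitrarily large girth exist (Erdős and Sachs 1963). Fix a connected 6-regular graph $\Lambda$ of girth at least 100, with nodes $1,\dots,\rho$. An Euler tour of $\Lambda$ visits each node three times. Follow such a tour, writing $a_i$ at the first two visits to $i$ and $a_i^{-1}$ at the third. This gives a word $W$ of length $3\rho$ in the free group on $a_1,\dots,a_\rho$, in which every generator has exponent sum 1.

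The word $W$ is fixed from now on, and the constants in $O(\cdot)$ may depend on it.

Put $u^v=v^{-1}uv$ and $[u,v]=u^{-1}v^{-1}uv$. A *bracket* of degree 1 is a letter $a_i^{\pm1}$. If $u$ and $v$ are brackets, the formal expression $[u,v]$ is a bracket of degree $\deg u+\deg v$. A bracket of degree $d$ is thus a binary tree with $d$ *leaves*, and it spells a word of length at most $4^d$. The inverse of $[u,v]$ is the bracket $[v,u]$.

**Lemma 2** *For every large $D$, there are words $c_i$ and $h_\nu$, and brackets $\tau_\nu$ of degree at least $D$, such that*

$$W=a_1^{c_1}\cdots a_\rho^{c_\rho}\;\tau_1^{h_1}\cdots\tau_L^{h_L} \tag{8}$$

*in the free group. Written without cancellation, the right-hand side has length $2^{O(D)}$.*

*Proof* See Appendix B. □

A set of symbols *kills* a word if deleting all their occurrences leaves a word that reduces to the empty word.

**Lemma 3** *Let $u$ be a word killed by each of $D$ disjoint pairs of symbols $\{\xi_{j,0},\xi_{j,1}\}$, $j=1,\dots,D$. In the free group, $u$ equals a product of words $u_b$, $b\in\{0,1\}^D$, of total length at most $3^D|u|$, such that each single symbol $\xi_{j,b_j}$ kills $u_b$.*

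*Proof* Let $u_0$ be $u$ with $\xi_{1,1}$ deleted, and let $u_1=u_0^{-1}u$. Then $u=u_0u_1$ and $|u_0|+|u_1|\le3|u|$. Moreover, $\xi_{1,0}$ kills $u_0$ and $\xi_{1,1}$ kills $u_1$. Deletions are commuting endomorphisms, so any set that kills $u$ also kills both factors. Repeat on each factor for $j=2,\dots,D$. □

### 3.2 A planar gadget

A *colour* is a pair $(i,p)$ with $1\le i\le\rho$ and $1\le p\le3$. Take a rectangle with $\rho$ holes, and place coloured points, called *ports*, as follows.

- Write $W$ along the top side. Replace each $a_i$ by three *outer ports* of colours $(i,1),(i,2),(i,3)$, from left to right. For $a_i^{-1}$, use the reverse order. These ports are *positive* or *negative* according to the exponent.
- On the boundary of hole $i$, place three *inner ports* of colours $(i,1),(i,2),(i,3)$, in clockwise order.

Each colour thus has two positive ports, one negative port and one inner port.

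Fix a large $D$, and let $\Phi$ be as in Theorem 1. A *guard* is a 0/1-valued function of at most four of the variables $z_j$. A function is *null* if it is a linear combination of products $gI$, where $g$ is a guard and $I$ is a violation indicator of $\Phi$.

**Proposition 2** *There is a graph $Q$ with $2^{O(D)}$ nodes and maximum degree at most 4, possibly with parallel edges, that contains the ports as nodes and is drawn without crossings in the rectangle with holes. Each edge has a direction, a colour and a guard, and the following hold.*

1. *Each port has exactly one edge, of its own colour and with guard 1. This edge leaves a positive port, and enters a negative or inner port.*
2. *For every $z$ and every node, the guards of the entering edges sum to at most 1, and so do those of the leaving edges.*
3. *For every colour and every node that is not a port, the sum of the entering guards minus the sum of the leaving guards is null.*

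*Proof* We write six words on horizontal rows $0,\dots,5$, from top to bottom, and draw directed curves in the strips between them. Each symbol and each curve has an index in $\{1,\dots,\rho\}$ and a guard. The symbol $a_i$ has index $i$ and guard 1. Curves run downwards at positive letters and upwards at negative ones.

Suppose two consecutive rows are equal in the free group on the symbols. Reducing the upper word times the inverse of the lower word pairs off their letters without crossings. A pair consists of equal letters on different rows, or of inverse letters on the same row. We join the pairs by disjoint, consistently directed curves, each with the index and guard of its symbol. We call this a *free strip*.

*Rows 0 and 1.* These are the two sides of (8), joined by a free strip.

*Row 2.* Treat each bracket $\tau_\nu$ separately, with its own new symbols, and number its leaves. For $j\le D$, if leaf $j$ has index $i$, introduce symbols $\xi_{j,0},\xi_{j,1}$ of index $i$, with guards $1-z_j$ and $z_j$. Replace every letter $a_i^{\pm1}$ stemming from this leaf by $(\xi_{j,0}\xi_{j,1})^{\pm1}$. Join the old letter to the two new ones by segments carrying their guards. Join every other letter to its copy by a segment with guard 1.

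*Row 3.* A bracket becomes trivial when one of its leaves is set to 1. So Lemma 3 applies to the word that has replaced $\tau_\nu$. Replace this word by $\prod_bu_b$, and join rows 2 and 3 by a free strip.

*Row 4.* Only the letters of the words $c_i^{\pm1}$ and $h_\nu^{\pm1}$ continue to this row, along vertical segments with guard 1. The middle letter of $c_i^{-1}a_ic_i$ is joined, with guard 1, to hole $i$, which we place just below it.

It remains to close off each word $u_b$ within this strip. Since $\Phi$ is unsolvable, $b$ violates one of its equations. Let $J$ be the set of the three indices in that equation, and let $I$ be the indicator that $z_j=b_j$ for all $j\in J$. Then $I$ is a violation indicator. For $j\in J$, let $\sigma_j$ be the indicator that $j$ is the least index of $J$ with $z_j\ne b_j$. The $\sigma_j$ have pairwise product zero, and $\sum_{j\in J}\sigma_j=1-I$.

For each $j\in J$, the symbol $\xi_{j,b_j}$ kills $u_b$. The other letters of $u_b$ can therefore be paired with their inverses by a family of disjoint arcs drawn under $u_b$. An arc of this family whose symbol has guard $g$ receives the guard $\sigma_jg$. Draw all three families.

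At a letter of $u_b$ with guard $g$, the guards of the arcs now sum to

$$g\sum_{j\in J}\sigma_j=g-gI. \tag{9}$$

Indeed, family $j$ omits only the letters $\xi_{j,b_j}^{\pm1}$, and for these $\sigma_jg=0$.

*Row 5.* This row is empty. Row 4 reduces to the empty word, so we use a free strip.

Now replace each letter, and each end of a curve at a hole, by three nearby points. Replace each curve of index $i$ by three disjoint parallel curves with the same guard. Colour them $(i,1),(i,2),(i,3)$, from right to left as seen in the direction of the curve. Colours then agree wherever curves meet on a row, and they agree with the ports.

Crossings arise in only two ways: between the two triples below a replaced letter of row 1, and between different families under the same $u_b$. In both cases the two guards have product zero. We draw these curves in general position, each with a bounded number of straight pieces. The number of crossings is then at most quadratic in the number of letters, which is $2^{O(D)}$.

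The nodes of $Q$ are the ends of the curves and the crossings. Property 1 and the degree bound are immediate. Properties 2 and 3 hold at crossings. At any other node that is not a port, the guards above and the guards below each sum to the guard of the letter, except in the case (9). There the sum below is $g(1-I)\le1$, and the difference $gI$ is null. □

In the next two lemmas, and in Proposition 3, paths ignore the directions, colours and guards of edges. A *turn* is a path of $Q$ joining two distinct ports of the same colour. It is an *outer turn* if both ports are outer.

**Lemma 4** *Any family of disjoint outer turns has fewer than $9\rho/100$ members.*

*Proof* Fix $p$, and suppose that $s$ of the turns have a colour of the form $(i,p)$. They define $s$ noncrossing chords between letters of the cyclic word $W$, and these chords cut a disc into $s+1$ regions.

The gaps between cyclically consecutive letters correspond bijectively to the $3\rho$ edges of $\Lambda$. Each chord joins two visits to the same node of $\Lambda$. Hence the gaps on the boundary of a region form a nonempty closed trail of $\Lambda$, which has at least 100 edges. Thus $100(s+1)\le3\rho$. Summing over $p$ gives the result. □

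For each colour, we declare one positive port to be its *terminal port* and the other its *spare port*. The terminal ports of $(i,1)$ and $(i,3)$ lie at the first occurrence of $a_i$. That of $(i,2)$ lies at the second occurrence.

**Lemma 5** *For each $i$, there are no three disjoint paths of $Q$ joining the terminal port of $(i,p)$ to the inner port of $(i,p)$, for $p=1,2,3$.*

*Proof* Disjoint paths across an annulus meet its two boundary circles in the same clockwise cyclic order. This order is $1,3,2$ on the rectangle and $1,2,3$ on hole $i$. □

### 3.3 The instance

Fix a $3\rho$-regular bipartite graph $\Gamma$ of girth at least 100, with sides $A$ and $B$. One is obtained as the bipartite double cover of an Erdős–Sachs graph. Number its edges $1,\dots,k$ and put $t=2k$. Note that $t$ does not depend on $D$.

For every node $u$ of $\Gamma$, take a copy $Q_u$ of $Q$, and identify its $3\rho$ colours with the edges of $\Gamma$ at $u$. For $u\in B$, reverse all directions in $Q_u$. For every edge $e=uv$ of $\Gamma$, with $u\in A$, add three *links* between the ports of colour $e$:

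- the *main link*, from the inner port in $Q_u$ to the inner port in $Q_v$;
- a link from the negative port in $Q_u$ to the negative port in $Q_v$;
- a link from the spare port in $Q_v$ to the spare port in $Q_u$.

These links have colour $e$ and guard 1. Let $s_e$ and $s'_e$ be the terminal ports of colour $e$ in $Q_u$ and $Q_v$. The salesman must visit

$$s_1,\ s'_1,\ s_2,\ s'_2,\ \dots,\ s_k,\ s'_k .$$

Add a *closing edge* with guard 1 from each $s'_e$ to $s_{e+1}$, with indices modulo $k$. Call the resulting graph $H_0$.

**Proposition 3** *The undirected graph $H_0$ does not contain $k$ disjoint paths joining $s_e$ to $s'_e$, $e=1,\dots,k$. In particular, it contains no tour.*

*Proof* Suppose that such paths $P_e$ exist. They use no closing edge. Complete each $P_e$ to a cycle by a fictitious link $s'_es_e$. Every port now carries exactly one link, real or fictitious. Each cycle therefore alternates between links and paths joining two distinct ports of a copy of $Q$. Its links trace a closed walk $C_e$ in $\Gamma$ that uses the edge $e$.

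Call $e$ *exceptional* if $C_e$ has length at least 100, or if one of the pieces of $P_e$ between consecutive links is an outer turn. There are $4k$ links, so at most $4k/100$ walks have length at least 100. There are $2k/(3\rho)$ copies of $Q$, so by Lemma 4 there are at most $6k/100$ outer turns. Hence at most $k/10$ indices are exceptional.

Let $e$ be non-exceptional. By the girth of $\Gamma$, the edges of $C_e$ form a tree, which has at least two leaves. At a leaf $u$, the walk arrives and departs along the same edge, so $P_e$ makes a turn in $Q_u$. This turn is not outer. It therefore has an inner port as an end, and $P_e$ uses the main link at this port.

Suppose that $P_e$ uses only one main link. Then the leaves of the tree are the two ends of the corresponding edge of $\Gamma$. The tree consists of this edge alone, which must be $e$. In particular, $P_e$ begins with a turn from $s_e$ to the inner port of colour $e$. Call such an index $e$ *direct*.

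The edges of $\Gamma$ are partitioned into the triples $\{(i,1),(i,2),(i,3)\}$ at the nodes of $A$. By Lemma 5, the number $d$ of direct indices is at most $2k/3$. For every other non-exceptional index, the path uses at least two main links. The number of main links used is thus at least

$$d+2\Big(\frac{9k}{10}-d\Big)\ \ge\ \frac{9k}{5}-\frac{2k}{3}\ >\ k .$$

But there are only $k$ main links. □

Let $H$ be obtained from $H_0$ by replacing each edge by two parallel paths of length 2. The graph $H$ is simple, has $2^{O(D)}$ nodes, and still has the property in Proposition 3.

Given a large $n$, choose $D=\Theta(\log n)$ so that $H$ has at most $n$ nodes, and regard $H$ as a subgraph of $G$. Give weight 0 to the edges of $H$ and weight 1 to all others. The optimum is at least 1.

### 3.4 A solution of value zero

*Proof of Theorem 2* Assign the edges of $H_0$ of colour $e$ to the section $(s_e,s'_e)$, and each closing edge to the section formed by its ends. Give every edge of $H_0$ an independent uniform bit, its *coin*.

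Consider an edge with guard $g$ and coin $\theta$. In the direction of this edge, its section sends flow $g\theta$ along one of the two replacing paths and $g(1-\theta)$ along the other. All other flow variables are zero. Define $x$ by (5), and put $y=x$.

Each variable is now a 0/1-valued function of at most four variables $z_j$ and one coin. For a polynomial $q$ in $(f,x,y)$, define $\tilde{\mathbb E}[q]$ by making this substitution, applying $\tilde{\mathbb E}_0$, and averaging over the coins. The value is 0, since $y$ vanishes outside $H$.

All polynomials below have degree $O(r+1)$ in $z$. Theorem 1 therefore applies to them as long as $r+1$ is at most a small constant multiple of $D$. The first two conditions of (7) follow at once.

Let $\deg q\le r$. If $h$ is null, then $\tilde{\mathbb E}[hq^2]=0$, and this remains true after multiplying $h$ by a polynomial of degree $O(r+1)$. If $h\ge0$ depends on only $O(r+1)$ variables, then

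$$\tilde{\mathbb E}[hq^2]=\tilde{\mathbb E}\big[(\sqrt h\,q)^2\big]\ge0 .$$

Call such a nonnegative function *local*.

By Proposition 2 and the directions of the links, the two sides of each equation (3) differ by a null function. The slacks of (4) and (5) are local. It remains to treat the slack of a parity inequality,

$$\ell=x(\delta(U)\setminus F)+\sum_{e\in F}(1-x_e)-1 .$$

If $F$ contains an edge outside $H$, then $\ell$ is a sum of local functions. So let $F\subseteq E(H)$.

*Case 1: $|F|\ge16r+16$.* Each coin governs four edges of $H$. Hence $F$ contains a set $F'$ of $4r+4$ edges with distinct coins. For $e\in F'$ we have $1-x_e\ge\theta_e$, where $\theta_e$ is the coin of $e$ or its complement. Thus $\ell$ equals $\sum_{e\in F'}\theta_e-1$ plus a sum of local functions. Fix the other coins, and apply Lemma 1 with the form $\langle q_1,q_2\rangle=\tilde{\mathbb E}_0[q_1q_2]$. This gives $\tilde{\mathbb E}[\ell q^2]\ge0$.

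*Case 2: $|F|<16r+16$.* Fix all the coins. The functions $x_e$, $e\in F$, together depend on $O(r+1)$ variables. Write $1=\sum_\beta I_\beta$, where $I_\beta$ is the indicator of an assignment $\beta$ to these variables. If some $x_e$ with $e\in F$ vanishes under $\beta$, then $I_\beta\ell$ is a sum of local functions.

Otherwise, $x_e=1$ under $\beta$ for all $e\in F$. Summing (3) over all sections and all nodes of $U$ shows that

$$\Delta=\sum_{e\in\delta(U)}\varepsilon_ex_e$$

is null, where $\varepsilon_e=\pm1$ records the direction of $e$ and is arbitrary outside $H$. The integer $s=\sum_{e\in F}\varepsilon_e$ is odd. After changing all signs if necessary, $s\ge1$. Then

$$I_\beta\,\ell=\sum_{e\in\delta(U)\setminus F}I_\beta(1+\varepsilon_e)x_e+I_\beta(s-1)-I_\beta\Delta .$$

The last term contributes zero, and the others are local. Summing over $\beta$ and averaging over the coins gives $\tilde{\mathbb E}[\ell q^2]\ge0$. □

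Keeping only the sections $(s_e,s'_e)$ and the edges of $H$, we obtain the following.

**Corollary 1** *There are constants $k$ and $c>0$ such that, for every large $n$, some undirected $n$-node instance of the $k$ Disjoint Paths Problem is infeasible, although its node-capacitated multicommodity flow system (3)–(4) has a level-$r$ solution for every $r\le c\log n$.*

## 4 A further bound for the cut formulation

Call an inequality in $(x,y)$ *admissible* if it is implied by (3)–(6), or if it holds whenever $x=y$ is the incidence vector of a cycle through all the terminals, in any order. By Proposition 1, constraints (1), (2) and the six families are admissible.

A *split disjunction* has the form $\pi\cdot(x,y)\le\pi_0$ or $\pi\cdot(x,y)\ge\pi_0+1$, with integer coefficients. In a *branch-and-cut tree*, a node may branch on any such disjunction. It may also add a *split cut*, that is, an inequality valid for its current relaxation on both sides of such a disjunction. Chvátal–Gomory cuts are split cuts. The tree *proves a positive bound* if no leaf relaxation contains a point of weight at most 0.

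**Theorem 3** *For every $N\ge4$, there is an instance with $3N+2$ nodes, one salesman, four terminals and 0/1 weights whose optimum is at least 1, and for which any system of admissible inequalities has the following properties.*

1. *It has a level-$r$ solution of value 0 for every $r\le N/4-1$.*
2. *In every branch-and-cut tree that starts from this system and proves a positive bound, the number of leaves plus twice the number of cuts is at least $2^N/(N+1)$.*

*Proof* Take two paths $p_0\cdots p_N$ and $q_0\cdots q_N$, and the edges $p_0q_0$ and $p_Nq_N$. For $i=1,\dots,N$, add a node $m_i$ adjacent to $p_{i-1},p_i,q_{i-1},q_i$. These edges have weight 0, and all others have weight 1. The terminals are $(p_0,q_N,p_N,q_0)$.

The edges of weight 0 form a plane graph with $p_0,p_N,q_N,q_0$ on the outer face, in this order. A $p_0$–$q_N$ path and a $p_N$–$q_0$ path in this graph must meet, so the optimum is at least 1.

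For $z\in[0,1]^N$, define $x(z)$ by giving

- value $z_i$ to $p_{i-1}m_i$, $m_ip_i$ and $q_{i-1}q_i$,
- value $1-z_i$ to $q_{i-1}m_i$, $m_iq_i$ and $p_{i-1}p_i$,
- value 1 to $p_0q_0$ and $p_Nq_N$, and value 0 to all other edges.

This map is affine, and it sends 0/1 points to Hamiltonian cycles. For $b\in\{0,1\}^N$, put

$$\ell_b(z)=\sum_{i:\,b_i=0}z_i+\sum_{i:\,b_i=1}(1-z_i)-1 .$$

Let $Z$ be the nonempty set of points of $[0,1]^N$ at which every $\ell_b$ is nonnegative.

**Claim** If $z\in Z$, then $(x(z),x(z))$ satisfies every admissible inequality.

The vector $x(z)$ is a convex combination of Hamiltonian cycles, so we only need flows satisfying (3)–(5). Since $\sum_i\min(z_i,1-z_i)\ge1$, we can choose $0\le\mu_i\le\min(z_i,1-z_i)$ with $\sum_i\mu_i=1$. Put $\eta_i=\sum_{j>i}\mu_j$, so that $\eta_0=1$ and $\eta_N=0$.

Sections 2 and 4 use their direct edges. We describe section 3 in reverse, from $q_0$ to $p_N$. Section 1 sends $\mu_i$ along $p_{i-1}m_iq_i$, and section 3 sends $\mu_i$ along $q_{i-1}m_ip_i$. What remains of $x(z)$ carries $1-\mu_i$ units from $p_{i-1}$ to $p_i$, and as many from $q_{i-1}$ to $q_i$. Section 1 takes $\eta_i$ of the former and $1-\eta_{i-1}$ of the latter. Section 3 takes the rest.

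Section 1 then has $\eta_i$ units at $p_i$ and $1-\eta_i$ at $q_i$, and section 3 has the complementary amounts. Each section avoids the other terminals, and every node carries one unit in total. This proves the claim.

For part 1, substitute $x=y=x(z)$ and take the expectation over a uniform $z\in\{0,1\}^N$. By the claim and Farkas' lemma, the slack of an admissible inequality becomes a nonnegative combination of $1$, the $z_i$, the $1-z_i$ and the $\ell_b$. Lemma 1 gives (7) for each $\ell_b$, and the other terms are nonnegative.

For part 2, we associate convex sets with the tree. For a leaf, take the points of weight at most 0 that satisfy the branching constraints and cuts leading to it. For a cut and each side of its disjunction, take the points on that side that satisfy the preceding branching constraints and cuts, but violate the new cut.

By the claim, the preimage in $[0,1]^N$ of each such set misses $Z$. By Helly's theorem, it already misses the intersection of at most $N+1$ half-spaces $\ell_b\ge0$. Select such half-spaces for each set.

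If there are fewer than $2^N/(N+1)$ sets, some $\ell_b$ is never selected. The point $b$ satisfies $\ell_{b'}\ge0$ for all $b'\ne b$, so $(x(b),x(b))$ lies in none of the sets. But this point is integral and has weight 0. Followed down the tree, it either violates a first cut or reaches a leaf. In both cases it lies in one of the sets, a contradiction. □

## 5 Conclusion

We have shown that the inequalities of Mahjoub et al. (2025), even when combined with one flow per section and any fixed number of Lasserre levels, cannot guarantee a positive fraction of the optimum. This holds for one salesman with a large but fixed number of terminals. Without flow variables, four terminals suffice, and the number of levels needed is linear.

Several questions remain. We have not tried to minimize the number of terminals in Theorem 2, and we do not know whether $\log n$ can be replaced by a power of $n$. Theorem 2 also makes no claim about flow formulations with further constraints that forbid cycles of Steiner nodes. Such constraints are not valid for the polytope of Mahjoub et al. (2025), but they preserve the optimum, and their effect deserves study.

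## A Appendix: Proof of Proposition 1

Let $(f,x,y)$ satisfy (3)–(6). Decompose each $f^j$ into $v_j$–$v_{j+1}$ paths of $G_j$, of total amount 1, and cycles of Steiner nodes. This gives (1). The total flow is balanced at every node, so (4) and (5) give (2). A *run* of a node set is a maximal sequence of cyclically consecutive terminals in it.

*Steiner cut inequalities.* These state that $x(\delta(U))\ge2$ when $U$ separates the terminals. They hold because at least two sections are separated.

*Steiner non-consecutive terminals inequalities.* Let $S$ be a set of Steiner nodes. These state that the $x$-value of the edges between $S$ and $v_j$ is at most that of the edges between $S$ and a set $S'$ disjoint from $S$. Here $S'$ contains $v_{j-1}$, $v_{j+1}$ and all Steiner nodes outside $S$. A flow path using an edge between $v_j$ and $S$ belongs to section $j-1$ or $j$. Followed from $v_j$, it must leave $S$ towards $S'$, which proves the inequality.

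*Steiner $F$-partition inequalities.* Let $V_0,\dots,V_p$ partition $V$, with a terminal in each of $V_1,\dots,V_p$, and let $F\subseteq\delta(V_0)$ be odd. Add the Steiner cut inequalities of $V_1,\dots,V_p$ to (6) for $(V_0,F)$, and divide by 2. This gives

$$x(\delta(V_0,\dots,V_p)\setminus F)\ge p-\lfloor|F|/2\rfloor .$$

*Generalized Steiner partition inequalities.* Let $V_1,\dots,V_p$, $p\ge2$, partition $V$ into sets containing terminals, with $M$ runs in total. Let $S$ be a set of Steiner nodes. The inequality is $x(\delta_{G\setminus S}(V_1,\dots,V_p))\ge M-|S|$. Exactly $M$ sections have their ends in different parts. By (4), their paths meeting $S$ have total amount at most $|S|$. Each of their other paths uses an edge counted on the left.

*Generalized disjunction inequalities.* For odd $F\subseteq\delta(U)$, sum the degree bounds (2) over $U$, subtract (6), and divide by 2. This gives

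$$x(E(U))+x(F)\le|U|+\lfloor|F|/2\rfloor ,$$

where $E(U)$ is the set of edges inside $U$.

*Steiner comb inequalities.* Take a handle $U$ and disjoint teeth $T_1,\dots,T_p$, with $p\ge3$ odd. Each tooth has at least two runs, or has terminals both inside and outside $U$. The inequality is

$$x(\delta(U))+\sum_ix(\delta(T_i))\ge3p+1 .$$

The vector $x$ dominates a convex combination of closed walks through the terminals in order, with edges counted with multiplicity. Such a walk crosses $\delta(T_i)$ at least twice. It does so at least four times unless it uses an edge of $\delta(U)$ inside $T_i$. For the walk, the left-hand side is therefore at least $3p$. It is also even, and hence at least $3p+1$. □

## B Appendix: Proof of Lemma 2

The element $(a_1\cdots a_\rho)^{-1}W$ has all exponent sums zero, so it is a product of conjugates of brackets $[a_i,a_j]$. Using $u^v=u[u,v]$ letter by letter, write it as a product of at most $K$ brackets of degree at least 2, where $K\ge1$. Let $D$ exceed their degrees. Call a bracket *low* if its degree is less than $D$, and *high* otherwise.

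**Weights and costs.** Put $\lambda=1/(20\rho+320K)$. A bracket $\tau$ of degree $d$ has *weight* $\omega(\tau)=4d\lambda^d$, which is at most $4\lambda$. For $\tau=[u,v]$, let $m(\tau)=\min(\deg u,\deg v)$, and define its *cost* by

$$\kappa(\tau)=(2m(\tau)-1)\,\omega(\tau).$$

Since $\min(i,j)(i+j)\le2ij$, we have

$$\omega([u,v])\le\kappa([u,v])\le\omega(u)\,\omega(v). \tag{10}$$

The weight or cost of a formal product is the sum over its factors. A conjugate of a high bracket counts as one factor, with the cost of that bracket. Inversion preserves weights and costs.

**Claim** Let $\tau$ be a low bracket, and let $h$ be a product of low brackets with $\omega(h)\le1/5$. Then $\tau^h=\tau X$, where $X$ is a product of low brackets of degree at least 2 and conjugates of high brackets of degree less than $2D$, and $\kappa(X)\le\omega(\tau)/4$.

To see this, conjugate successively by the factors $\sigma$ of $h$. Each time, replace every low factor $\tau'$ by $\tau'[\tau',\sigma]$, and keep the high factors as conjugates. By (10), the quantity $\omega(\tau)+\kappa(X)$ is multiplied by at most $1+\omega(\sigma)$. The claim follows from $e^{1/5}<5/4$.

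**The procedure.** We maintain an identity

$$W=Y\,R\,S,\qquad Y=a_1^{c_1}\cdots a_\rho^{c_\rho}.$$

Here each $c_i$ is a product of low brackets, $R$ is a product of low brackets of degree at least 2, and $S$ is a product of conjugates of high brackets. Initially the $c_i$ and $S$ are empty, and $\kappa(R)\le16K\lambda^2$ by (10). While $R$ is nonempty, we process its first factor $\tau$.

*Case 1: $m(\tau)\ge2$.* Then $\tau$ or its inverse has the form $[[u,v^{-1}],s]$, with $\deg u+\deg v=m(\tau)$. The Hall–Witt identity gives

$$[[u,v^{-1}],s]=[v,[s,u^{-1}]]^{uv^{-1}}\;[u,[v,s^{-1}]]^{sv^{-1}} .$$

So $\tau$ is a product of conjugates of two brackets $\tau',\tau''$ of the same degree as $\tau$, with $m(\tau')+m(\tau'')\le m(\tau)$. It follows that

$$\kappa(\tau')+\kappa(\tau'')\le\kappa(\tau)-\omega(\tau).$$

Both conjugators have weight at most $8\lambda\le1/5$. Expanding the two conjugates by the claim adds a cost of at most $\omega(\tau)/2$.

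*Case 2: $m(\tau)=1$.* We have

$$[v,a]=[a,v^{-1}]^{v},\qquad [v,a^{-1}]=[a,v]^{a^{-1}},\qquad [a^{-1},v]=[a,v^{-1}]^{va^{-1}} .$$

Hence $\tau=\sigma^h$, where $\sigma=[a_i,v]$ for some $i$ and some bracket $v$ of degree $\deg\tau-1$, and $\omega(h)\le8\lambda$. Replace $c_i$ by $vc_i$. Since $a_i^v=a_i\sigma$, this changes $Y$ into $Y'=Y\sigma^{h'}$, where

$$h'=c_i\,a_{i+1}^{c_{i+1}}\cdots a_\rho^{c_\rho}$$

is formed with the old $c_i$. We check below that $\omega(h')\le1/5$. The claim then gives $\sigma^h=\sigma X$ and $\sigma^{h'}=\sigma X'$, so that

$$Y\tau=Y'(X')^{-1}X .$$

We replace $Y$ by $Y'$, and $\tau$ by $(X')^{-1}X$. This removes a cost of $\kappa(\tau)=\omega(\tau)$ and adds at most $\omega(\tau)/2$.

In both cases, we finish the step by moving the new high factors to the front of $S$, the rightmost one first. Each is conjugated by the low factors it passes, which does not change its cost.

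**Analysis.** Every step decreases $\kappa(R)+\kappa(S)$ by at least $\omega(\tau)/2$. At any time, the brackets processed so far therefore have total weight at most $32K\lambda^2$. In Case 2 we have $\omega(v)\le\omega(\tau)/\lambda$, and so $\sum_i\omega(c_i)\le32K\lambda$. At the next step, therefore,

$$\omega(h')\le4\rho\lambda+2\sum_i\omega(c_i)\le(4\rho+64K)\lambda=\tfrac15 .$$

By induction, every step is justified. Each processed bracket has weight at least $\lambda^D$, so the procedure stops with $R$ empty. This gives (8).

Every bracket that occurs has degree less than $2D$. It thus has weight at least $\lambda^{2D}$ and length at most $4^{2D}$. By the bounds above, the $c_i$, $R$ and $S$ always have $2^{O(D)}$ factors, and the words $c_i$ and $R$ always have length $2^{O(D)}$. A high bracket is conjugated only during the step that creates it, first by part of a conjugator in the claim and then by part of $R$. Its conjugator therefore has length $2^{O(D)}$ as well. □
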